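# THE PRICE OF SYMBOLIC OPTIMA IN DIFFERENTIABLE LOGIC PROGRAMMING: LINEAR FOR RULES, EXPONENTIAL FOR INVENTED PREDICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how large a differentiable logic program must be if it is to express all short rules and have only rules as optima. The architecture previously known to have this guarantee is exponential in the rule size. For every fixed conjunctive grammar and vocabulary, with negation only on atoms, we construct a network with $O(N)$ weights that expresses all rules of size $N$. On every dataset, its finite local minima under the log-ratio loss with exponents $\alpha>\beta>1$ are single rules. The size is optimal up to a constant factor. Predicate invention changes the answer. For negation-free networks over any fixed set of conjunctive operations, expressing all chain rules with $N$ invented predicates while always having a symbolic optimum at $\alpha=\beta$ takes $2^{\Omega(N)}$ weights. Arbitrary networks can still be rounded without loss, at a cost in rule size proportional to the number of ground tuples. This cost is optimal up to logarithmic factors.

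## 1 INTRODUCTION

Inductive logic programming searches a discrete space of rules, while neural methods optimize continuous parameters. Differentiable rule learning combines them by replacing each discrete choice in a rule with an attention vector. Two things are needed for this to pay off. The network must be far smaller than the set of rules it covers, and its optima must still be rules.

The paper *Differentiable Logic Programming for Probabilistic Reasoning*, cited below as DLP, obtains each property separately. Its LP-tree has only symbolic local minima, but its size bound for rules of size $N$ is exponential. Its LP-layer needs only $N$ layers and $O(N^2)$ weights, but the guarantee is lost (DLP, Proposition 4.3, Theorem 4.4 and Appendix C). It was left unclear whether this trade-off is inherent.

In this paper we show that the answer depends on predicate invention. Without it there is no trade-off. We introduce a network, the LP-chart, that has the guarantee of LP-tree and asymptotically fewer weights than LP-layer (Theorem 4.5). As in the guarantee for LP-tree, negation is allowed only on atoms. A general grammar requires hidden predicates of larger, but constant, arity. For the grammar used in the experiments of DLP, binary predicates suffice.

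With predicate invention the trade-off is unavoidable. We prove an exponential lower bound for negation-free networks over any fixed set of conjunctive operations (Theorem 5.1). A related obstruction holds for arbitrary arithmetic circuits unless NP = RP (Theorem 5.2). We then determine, up to logarithmic factors, the worst-case cost of rounding a network after training (Theorem 5.3).

These results concern what optima represent. We do not claim that gradient descent reaches a good optimum.

## 2 RELATED WORK

Differentiable rule learners relax rule templates (Evans & Grefenstette (2018)) or chains of predicates (Yang et al. (2017), Sadeghian et al. (2019)). DLP also relaxes the shape of the rule, and we adopt its model and loss. Faithful extraction (Tena Cucala et al. (2022), Wang et al. (2024)) seeks a program that reproduces the predictions of a trained model, and Gerlach (2026) studies the discretization of trained logic gate networks. Our main question concerns the size of the network before training.

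Another line of work constructs one object containing all small trees or circuits. Universal trees (Hrubeš et al. (2010), Gawrychowski et al. (2018)) would already give LP-trees of polynomial size if nodes could be skipped, but they are superlinear. Universal circuits (Valiant (1976)) and linear-size universal graphs for trees (Bhatt et al. (1989)) are smaller. However, they only ensure that the intended selections behave well. We need a disjointness property for every selection.

Our construction draws on several known ideas. The disjointness property is the decomposability of Darwiche (2001). Coarse grids for large regions appear in Poon & Domingos (2011), and rounded intervals in ancestry labeling (Fraigniaud & Korman (2010), Dahlgaard et al. (2015)). Balancing a formula through contexts goes back to Brent (1974), and finite representations of contexts are developed by Ganardi et al. (2021). We combine these to obtain a decomposable network of linear size. In Sec. 5, the upper bound adapts the sample-space reduction of Koller & Megiddo (1994) and Mahajan et al. (2001), and the exponential lower bound is an interchange argument in the spirit of Ogden et al. (1985).

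## 3 PRELIMINARY

### 3.1 FIRST-ORDER RULES

Let $\mathcal P$ be a finite nonempty set of predicates. An *atom* is a predicate, a negated predicate or $\top$, possibly conjoined with equalities between variables. An *operation* has the form

$$\varphi(\mathbf x):=\exists\mathbf y:\ \varphi_1(\mathbf z_1)\wedge\dots\wedge\varphi_r(\mathbf z_r),\tag{1}$$

where the $\mathbf z_i$ are tuples of variables from $\mathbf x,\mathbf y$. A *grammar* has finitely many sorts. Each sort has an arity, a set of atoms and finitely many operations with arguments of specified sorts. The grammar used by DLP is

$$\begin{aligned}\varphi(x)&:=P(x)\mid\varphi(x,x)\mid\exists y:\varphi(y)\wedge\varphi(x,y),\\ \varphi(x,y)&:=P(x,y)\mid\varphi(x)\wedge\varphi(y)\wedge\varphi(x,y)\mid\exists z:\varphi(x,z)\wedge\varphi(z)\wedge\varphi(z,y).\end{aligned}\tag{2}$$

A *rule* is a formula generated by the grammar. Its *size* is its number of atoms and operations. Constants in $O(\cdot)$ depend only on the sorts and operations.

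**Scores** An *example* is a finite knowledge graph together with a tuple of entities. As in DLP, atoms score 0 or 1, conjunction is multiplication, and $\exists$ is summation. Every operation is therefore linear in each argument, with nonnegative coefficients. Two rules are *equivalent* if their scores agree on all examples.

**Invented predicates** A rule has $N$ *definitions* if it is the last of a list of $N$ formulas, each obtained by one operation from atoms and earlier formulas. Its size can be exponential in $N$. A *chain rule* uses only the operation $\exists z:\varphi(x,z)\wedge\varphi(z,y)$, and we identify it with its word of predicates.

### 3.2 PROBLEM STATEMENT

A *network* is an acyclic collection of *units*, one of which is the output. Each unit $u$ has a nonempty list of *alternatives*. An alternative is an atom, a copy of an earlier unit, or an operation applied to earlier units. Given a probability vector $\boldsymbol w_u$ and an exponent $\alpha>0$, the unit computes

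$$\psi_u(\mathbf x;\alpha)=\sum_i w_{u,i}^{\alpha}\,\mathcal F_{u,i}(\mathbf x;\alpha),\tag{3}$$

where $\mathcal F_{u,i}$ is the value of the $i$-th alternative. LP-tree and LP-layer, with negation on atoms, are networks in this sense.

A parameter point $\boldsymbol w$ is *one-hot* if every $\boldsymbol w_u$ is. It is *symbolic* if this holds for all units reachable from the output through alternatives of positive weight. A symbolic point computes a rule, and the network *expresses* every rule equivalent to one of these.

A *dataset* consists of two finitely supported distributions of examples, positive and negative. Writing $\psi$ for the output, the loss of DLP is

$$\mathcal L(\boldsymbol w)=-\log\mathbb E_+[\psi(\mathbf x;\alpha)]+\log\mathbb E_-[\psi(\mathbf x;\beta)].\tag{4}$$

It is $+\infty$ if the first expectation is zero, and $-\infty$ if only the second is zero. The loss of a rule is defined in the same way. We study two problems:

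- **Network design.** Express a given class of rules with few weights, so that optima are symbolic on every dataset.
- **Rounding.** Given any network and parameters, find a short rule with no larger loss.

## 4 MODEL

### 4.1 OVERVIEW

The following example shows that some ways of sharing units are harmful and others are not.

**Example 4.1** (Two kinds of sharing). *Let a unit $u$ choose between predicates $A$ and $B$, and let the output compose $u$ with itself. The symbolic points give $AA$ and $BB$. On a path labelled $AB$, only soft points have a positive score. In contrast, let the output choose between $f(g(u_1,u_2),u_3)$ and $f(u_1,g(u_2,u_3))$, where the $u_i$ are distinct units choosing among atoms. Each $u_i$ is shared, but it is never multiplied by itself.*

Call a network *decomposable* if, within each alternative, the arguments have pairwise disjoint sets of descendants. Here a unit counts as its own descendant. The analysis of LP-tree in DLP carries over to such networks.

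**Proposition 4.2** (Decomposable networks). *For every decomposable network and every dataset:*

1. *If $\alpha>\beta>1$, every local minimum with finite loss is symbolic.*
2. *Let $\alpha=\beta=1$, and take a local minimum with finite loss. Choose any alternative of positive weight at each unit. The resulting rule either has exactly the same loss or scores zero on the whole dataset.*
3. *If $\alpha\ge\beta>0$, every point can be rounded to a symbolic point of no larger loss, using one evaluation of the network per alternative.*

One decomposable network is the chart used in parsing. It has a unit for each interval of positions and an alternative for each way to split that interval, giving $\Theta(N^3)$ weights. We thin this chart by restricting long intervals to a coarse grid. Each split then wastes some space, so we rewrite rules in a form for which the total waste is linear.

### 4.2 THE LP-CHART

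Suppose that all operations have two arguments. Let $L=16^J$. For $0\le j\le J$, a *cell of level $j$* is an interval $[a,b)\subseteq[0,L)$ such that

$$a,b\in 8^j\mathbb Z,\qquad 0<b-a\le16^{j+1}.\tag{5}$$

The *LP-chart of length $L$* has one unit for each level, cell of that level, and sort. Its alternatives are:

- every atom of that sort;
- every operation of that sort, applied to the units of the level-$j$ cells $[a,c)$ and $[c,b)$, for each $c\in8^j\mathbb Z$ with $a<c<b$;
- if $j\ge1$, a copy of the unit of the level-$(j-1)$ cell $[a,\min\{b,a+16^j\})$.

Units without alternatives are repeatedly deleted, together with the alternatives that use them. The output is the unit of the target sort at the level-$J$ cell $[0,L)$.

Define the *width* of a rule by $W(\varphi)=1$ for atoms and

$$W(f(\varphi_1,\varphi_2))=t+3t^{3/4},\qquad t=W(\varphi_1)+W(\varphi_2).\tag{6}$$

**Proposition 4.3** (Expressiveness of LP-chart). *The LP-chart of length $L$ is decomposable. It has $O(L)$ units and $O(L|\mathcal P|)$ alternatives, of which $O(L)$ are not atoms. It expresses every rule of the target sort with width at most $L$, and its symbolic points compute rules with at most $L$ atoms.*

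### 4.3 REWRITING RULES

An unbalanced rule can have width much larger than its size. A *context* is a rule with one subrule replaced by a hole. It acts linearly on the score table placed in the hole, so it is itself a predicate, with variables for both the head and the hole. Using contexts, we can rebalance rules.

For Eq. 2, contexts can be stored in binary predicates. The *matrix grammar* has one binary sort, all atoms in $x,y$, and two operations:

$$\varphi(x,y):=\exists z:\varphi(x,z)\wedge\varphi(z,y)\ \mid\ \varphi(x,y)\wedge\varphi(y,x).\tag{7}$$

Unary rules are read on the diagonal.

**Proposition 4.4** (Linear width). *Consider a grammar with at most $d$ variables per operation and sorts of arity at most $d$.*

1. *It has an extension with two-argument operations and arities at most $2d$, in which every original rule of size $N$ has an equivalent of width $O(N)$. Conversely, every rule of the extension with an original sort and $s$ atoms is equivalent to an original rule of size $O(s)$.*
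2. *Every rule of Eq. 2 of size $N$ has an equivalent of width $O(N)$ in the matrix grammar.*

### 4.4 LEARNING

Take $L$ to be the least power of 16 above the width bound. The three propositions then give our main result.

**Theorem 4.5** (Linear-size networks with symbolic optima). *Fix a grammar as in Proposition 4.4 and a target sort. For every $N$ there is a network with $O(N)$ units of arity at most $2d$ and $O(N|\mathcal P|)$ weights such that:*

1. *It expresses every rule of the target sort of size at most $N$, and each symbolic point is equivalent to a rule of the grammar of size $O(N)$.*
2. *All conclusions of Proposition 4.2 hold on every dataset. In particular, finite local minima are symbolic when $\alpha>\beta>1$, and the global minimum is attained by a rule when $\alpha\ge\beta>0$.*

*For Eq. 2 there is also such a network with only binary units, whose symbolic points are rules of size $O(N)$ in the matrix grammar.*

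On $n$ entities, the binary network takes $O(N(n^3+|\mathcal P|n^2))$ arithmetic operations to evaluate.

The dependence on $N$ is optimal. A network with $S$ weights has at most $2^S$ one-hot points, while Eq. 2 has $2^{\Omega(N)}$ inequivalent rules of size $N$ over two binary predicates and $\top$. The constants in our construction are large, so the full parsing chart is smaller for short rules.

## 5 PREDICATE INVENTION

LP-layer has one ability that LP-chart lacks: with $N$ layers, it expresses all rules with $N$ definitions. Theorem 4.5 covers those rules with $2^{O(N)}$ weights. This section shows that the exponential cost cannot be avoided. Chain rules below use two predicates, $A$ and $B$.

**Theorem 5.1** (Exponential lower bound). *Fix any finite set of operations. There is $c>0$ such that the following holds for all large $N$. Suppose a negation-free network over these operations has fewer than $c\,2^{N/6}$ weights and expresses all chain rules with at most $N$ definitions. Then, for each $\alpha=\beta>0$, there is a dataset on which the minimum loss is finite and strictly below the loss of every symbolic point.*

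*For networks over the chain grammar or Eq. 2, this holds for all $\alpha,\beta>0$, and every symbolic point has infinite loss on that dataset.*

One might try to cancel the unwanted terms by subtraction. Under a standard assumption, this fails too.

**Theorem 5.2** (Arbitrary arithmetic relaxations). *Let $C\ge1$ be a constant. Suppose a polynomial-time algorithm maps $N$, in unary, and an example to an arithmetic circuit over $+,-,\times$ and rational constants. The circuit computes a score $\psi(\boldsymbol w)$, with $\boldsymbol w$ ranging over a unit cube. Suppose that:*

1. *if a chain rule with at most $N$ definitions holds on the example, then $\psi(\boldsymbol w)\ne0$ for some $\boldsymbol w$;*
2. *if $\psi(\boldsymbol w)\ne0$ for some $\boldsymbol w$, then a chain rule with at most $N^C$ definitions holds on the example.*

*Then NP = RP.*

The first condition is a weak form of expressiveness. The second asks only that a nonzero score be backed by some short rule. It requires the size of that rule to be independent of the data. If we drop this requirement, every network can be rounded.

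**Theorem 5.3** (Cost of rounding).

1. *Let $\alpha\ge\beta>0$. Consider a network with $U$ units of arity at most $k$, and a dataset whose knowledge graphs have $M$ tuples of length $k$ in total. For every $\boldsymbol w$, some rule with at most $UM$ definitions has loss at most $\mathcal L(\boldsymbol w)$. For a fixed set of operations, it can be found from the numbers $w_{u,i}^\beta$ with polynomially many arithmetic operations and comparisons.*
2. *Fix $k\ge2$ and any finite set of operations for rules. For every large power of two $n$, there are a dataset on $3kn$ entities and three predicates, and a network with $O(\log n)$ units of arity at most $k$ that attains loss $-\infty$. On this dataset, every negation-free rule with loss below $-\log2$ needs $\Omega(n^k/\log n)$ definitions.*

On the instances of part 2, part 1 gives $O(n^k\log n)$ definitions. Part 1 counts arithmetic operations because scores of shared networks can have exponentially many bits.

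## 6 CONCLUSION

For conjunctive rules with negation on atoms, symbolic optima cost only a constant factor over the number of weights needed to express the rules. The obstacle is the repeated use of a learnable predicate within one rule. For negation-free networks, it forces either exponential size or a rounding step whose output can grow with the data. It remains to reduce the constants of the LP-chart and to evaluate it empirically.

## A PROOF OF PROPOSITION 4.2

Suppose a unit $u$ is reached from the output by a path on which all preceding units are one-hot and select the path. The output is then linear in $\psi_u$. By decomposability, no side argument along the path depends on $\boldsymbol w_u$. Hence, as a function of $\boldsymbol w_u=(w_i)$ alone,

$$e^{-\mathcal L}=\frac{\sum_iA_iw_i^\alpha}{\sum_iB_iw_i^\beta},\qquad A_i,B_i\ge0.\tag{8}$$

**Part 1.** By induction from the output, it suffices to show that a positive finite local maximum of Eq. 8 is one-hot. This is Theorem B.3 of DLP, for which we give a short proof.

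Define probability vectors $p_i\propto A_iw_i^\alpha$ and $q_i\propto B_iw_i^\beta$. Along the curve $w_i(t)\propto w_ie^{tz_i}$, the function $-\mathcal L$ equals a constant plus

$$\log\mathbb E_pe^{\alpha tz}-\log\mathbb E_qe^{\beta tz}-(\alpha-\beta)\log\mathbb E_we^{tz}.$$

Its derivative at $t=0$ vanishes for every $z$, so $\alpha p=\beta q+(\alpha-\beta)w$. Variance is concave in the distribution. Therefore the second derivative satisfies

$$\alpha^2\mathrm{Var}_pz-\beta^2\mathrm{Var}_qz-(\alpha-\beta)\mathrm{Var}_wz\ \ge\ (\alpha-\beta)\big(\beta\,\mathrm{Var}_qz+(\alpha-1)\mathrm{Var}_wz\big).$$

If $w$ has two positive coordinates, some $z$ makes this positive, a contradiction.

**Part 2.** By decomposability and induction, the output is affine in each attention vector separately. Let $\rho=e^{-\mathcal L(\boldsymbol w)}\in(0,\infty)$ and $H=\mathbb E_+\psi-\rho\,\mathbb E_-\psi$. Then $H$ has a local maximum of value zero at $\boldsymbol w$.

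Restrict $H$ to the face of the product of simplices that has $\boldsymbol w$ in its relative interior. Expand it into terms, each multilinear in the displacements of a set of units. If some term is nonzero, take one whose set is minimal under inclusion, and displace only those units. Then $H$ equals that term. Reversing one displacement reverses its sign, contradicting local maximality.

Thus $H$ vanishes on the face. At every vertex of the face, the two expectations are either both zero or in ratio $\rho$.

**Part 3.** If the loss is $+\infty$, any symbolic point will do. Otherwise replace $\alpha$ by $\beta$. This cannot decrease the numerator, and it changes nothing at symbolic points. Eq. 8 is now at most $\max_{i:A_i>0}A_i/B_i$. Set $u$ to a maximizing alternative and continue with its arguments, starting from the output. The loss never increases, and each unit is treated at most once. ∎

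## B PROOF OF PROPOSITION 4.3

Passing to an argument decreases either the length or the level and increases neither, so the network is acyclic. The descendants of a unit have nonempty cells inside its cell. The two sides of a split therefore have disjoint descendants. Likewise, the atoms of a symbolic point occupy disjoint cells, so there are at most $L$ of them.

There are at most $(L/8^j)(16\cdot2^j)=16L\cdot4^{-j}$ cells of level $j$. Each has fewer than $16\cdot2^j$ split points. Summing over $j$ gives fewer than $22L$ cells and $512L$ splits. Each sort has $O(|\mathcal P|)$ atoms and $O(1)$ operations, which gives the size bounds.

We claim that a unit with cell $[a,b)$ of level $j$ can compute every rule $\varphi$ of its sort with $W=W(\varphi)\le b-a$. We use induction on the size of $\varphi$ and then on $j$.

Atoms are available directly. If $j\ge1$ and $W\le16^j$, choose the copy alternative, whose cell still has length at least $W$.

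Otherwise $8^j\le W^{3/4}$. Write $\varphi=f(\varphi_1,\varphi_2)$, with widths $W_1,W_2$ and $t=W_1+W_2$. Since $W\le4t$, we have $W^{3/4}\le3t^{3/4}$, and so

$$b-a\ge W\ge W_1+W_2+8^j.$$

Split at $c=a+8^j\lceil W_1/8^j\rceil$. Then $c-a\ge W_1$ and $b-c\ge W_2$. The induction hypothesis applies on both sides. The two sets of choices concern disjoint units, so they can be made together. ∎

## C PROOF OF PROPOSITION 4.4

**The extension.** First make all operations two-argument. Give an operation with one argument a dummy argument $\top$ of a new sort. Break a longer conjunction into two-argument steps, with a new sort of arity at most $d$ for each intermediate result. Sizes change by a constant factor.

Next add a sort for the contexts with each given head sort and hole sort. A context is scored by the matrix of its linear map, which has arity at most $2d$. The bare hole is an equality atom. Add the operations

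$$C[\varphi],\qquad C[C'],\qquad f(C,\varphi),\qquad f(\varphi,C),\tag{9}$$

for contexts $C,C'$, rules $\varphi$ and operations $f$. The first two are matrix-vector and matrix-matrix products. The last two apply $f$ while carrying along the variables of the hole. All have the form of Eq. 1.

Carrying out the substitutions turns any rule of the extension with an original sort into an original rule. Nothing is duplicated, which proves the converse assertion in part 1.

**Splitting.** Call a rule or context a *piece*, and let its *mass* be its number of atoms, excluding the hole.

A rule of mass $s\ge4$ has a subrule of mass in $(s/3,2s/3]$. To find it, descend to the heavier child until the mass is at most $2s/3$. This writes the rule as $C[\varphi]$, with both masses at most $2s/3$. The hole replaces at least two atoms, so it never replaces a dummy.

Now take a context of mass $s\ge5$. Follow the path from its root to its hole, adding up the masses of the side rules. Stop at the first side rule $\varphi$ that takes the sum above $s/2$. The context is $C_1[f(C_2,\varphi)]$ or $C_1[f(\varphi,C_2)]$, where $C_1$ and $C_2$ have mass at most $s/2$. If $\varphi$ has mass at least 4, split it as above. Otherwise its mass is already at most $2s/3$.

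Thus every piece of mass $s\ge5$ is assembled by at most three operations of Eq. 9 from at most four pieces, whose masses satisfy

$$\sum_is_i=s,\qquad s_i\le2s/3.\tag{10}$$

Apply this recursively, and write pieces of mass at most 4 directly.

**Width.** To cover both parts at once, we allow a piece to be represented by a list of formulas. We require that an assembly step use each old formula at most once, together with a bounded number of new atoms and operations. In part 1 every list has length one.

Let $Y\ge1$ be the total width of the lists of the constituent pieces of positive mass. Bare holes can be counted among the new material. By Eq. 6, one operation raises a total width $X$ by at most $3X^{3/4}$, and so at most quadruples it. After the step, the total width is therefore at most $Y+c_0Y^{3/4}$ for a constant $c_0$.

We show that pieces of mass $s\ge1$ have total width at most $\Gamma(2s-s^{3/4})$. Choose $\Gamma$ large enough to cover $s\le4$ and to satisfy $c_0(2\Gamma)^{3/4}\le\Gamma/10$. By Eq. 10,

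$$\sum_is_i^{3/4}\ge s\,(2s/3)^{-1/4}\ge1.1\,s^{3/4}.$$

The induction hypothesis gives $Y\le\Gamma(2s-1.1s^{3/4})$, and hence

$$Y+c_0Y^{3/4}\le\Gamma(2s-1.1s^{3/4})+c_0(2\Gamma s)^{3/4}\le\Gamma(2s-s^{3/4}).$$

This proves part 1.

**The matrix grammar.** Its operations are the matrix product and $(X\odot Y)_{xy}=X_{xy}Y_{yx}$. Let $I$ be the identity matrix, $E$ the all-ones matrix, and $\Delta(X)=X\odot I$.

Represent unary predicates by diagonal matrices. With $D,D'$ diagonal, the four operations of Eq. 2 become

$$\Delta(X),\qquad\Delta(XDE),\qquad DXD',\qquad XDX'.$$

So a rule of size $N$ is a term of size $O(N)$ in the product and $\Delta$. Split this term as above, giving $\Delta$ a dummy argument.

Let $\Phi_M(X)=\Delta(M\Delta(X)E)$. This is the diagonal matrix whose diagonal is $M$ times the diagonal of $X$. We represent each context by a list of two or five matrices, in one of the forms

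$$X\mapsto PXQ,\qquad X\mapsto P'\,\Phi_M(PXQ)\,Q'.\tag{11}$$

The bare hole, multiplication by a rule on either side, and $\Delta=\Phi_I$ have these forms. Composing with a map of the first form only requires multiplying adjacent factors. Two maps of the second form compose by the identity

$$\Phi_{M_2}\big(P\,\Phi_{M_1}(X)\,Q\big)=\Phi_{M_2(P\odot Q)M_1}(X),$$

which holds because $(PDQ)_{xx}=\sum_yP_{xy}Q_{yx}D_{yy}$ for diagonal $D$.

Every operation of Eq. 9 therefore takes a bounded number of matrix operations and constants, and uses each old matrix once. The width estimate applies and proves part 2. ∎

## D PROOF OF THEOREM 5.1

An *unfolding* is a rule obtained by expanding the output and choosing an alternative separately at every occurrence of a unit. If all weights are positive, the output is a positive linear combination of all unfoldings.

The *graph* of a negation-free rule has its variables as vertices, identified according to the equalities, and its predicate atoms as labelled edges. The head variables are its *terminals*, and the other vertices are *inner*. Scores count homomorphisms from this graph.

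We use the theorem of Lovász (1967): two finite relational structures with distinguished tuples are isomorphic if they have equally many homomorphisms into every such structure. Hence the graph of a rule equivalent to a chain rule is the corresponding labelled path.

Let $S$ be the number of weights. Let $k$ bound the arities, and the numbers of arguments and variables of the operations. Put $\ell=\lfloor N/2\rfloor$ and $m=2^\ell$. For each $v\in\{A,B\}^\ell$, the word $v^m$ has at most $N$ definitions. Fix a one-hot point expressing it, and let $T_v$ be its unfolded tree.

**Step 1: a frequently used unit.** Let $\iota(\nu)$ be the number of inner vertices of the subrule at a node $\nu$ of $T_v$. These vertices remain distinct in the whole graph, and all their edges come from this subrule. Disjoint subtrees have disjoint sets of inner vertices. Also, $\iota$ is nondecreasing towards the root, and $\iota(\nu)$ is at most $k$ plus its sum over the children of $\nu$.

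Call $\nu$ *large* if $\iota(\nu)\ge k(\ell+1)$. Suppose $t$ large nodes have no large child. Every path has at most $S$ nodes, so there are at most $tS$ large nodes. Summing over them gives

$$\ell m-1\le tS\big(k+k^2(\ell+1)\big).$$

Thus $t\ge c_1m/S$ for a constant $c_1>0$. Some unit $u(v)$ labels at least $c_1m/S^2$ of these $t$ nodes. Their subtrees are disjoint. They all have the same graph $H_v$, with at least $k(\ell+1)$ and at most $O(\ell)$ inner vertices.

**Step 2: interchange.** In the path for $v^m$, the inner vertices of a copy of $H_v$ form runs of consecutive vertices. Each run is preceded by the image of a terminal, so there are at most $k$ runs. One run has at least $\ell+1$ vertices, and its first $\ell$ edges spell a cyclic shift of $v$.

The *shape* of $H_v$ is obtained by erasing the labels of edges between inner vertices. It is determined by the run lengths, the equalities among terminals, and the edges joining terminals to each other or to ends of runs. There are therefore $O(\ell^k)$ shapes.

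Since $S=O(2^{\ell/3})$, for large $N$ more than $\ell$ words share both their unit and their shape. Two of them, $v$ and $v'$, are not cyclic shifts of each other. Hence $H_v$ and $H_{v'}$ differ in the label of some inner edge.

In $T_v$, replace any subset of the selected subtrees by the subtree for $v'$. The result is an unfolding whose graph is again a path. Different subsets change different edges. This gives at least $2^{c_1m/S^2}$ distinct words, which exceeds $2^S$ if $c$ is small enough.

**Step 3: the dataset.** Call a binary rule *connected* if its two terminals lie in the same component. A connected rule holds on the endpoints of at most one directed path labelled by $A,B$. Indeed, fix an undirected walk between its terminals. The directions of its edges determine the positions to which its vertices map. The walk crosses every edge of the target path, so it determines the length and all labels. The same argument applies if the knowledge graph has further components.

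There are at most $2^S$ one-hot points. We can therefore choose a word $z$ from Step 2 on whose path no connected one-hot rule holds.

Take a knowledge graph consisting of two copies of this path, with endpoints $a_1,b_1$ and $a_2,b_2$. The positive example is $(a_1,b_1)$. The negative example is $(a_1,b_2)$ with probability $1-\eta$. With probability $\eta>0$ it is a one-entity knowledge graph in which every fact holds. The last example makes $\mathbb E_-\psi$ positive at every parameter point. So $e^{-\mathcal L}$ is continuous and attains its maximum.

A disconnected rule has the same score on $(a_1,b_1)$ and $(a_1,b_2)$. A connected rule scores zero on $(a_1,b_2)$. Hence every symbolic point has $e^{-\mathcal L}\le1/(1-\eta)$.

Now let $\alpha=\beta$, and fix a point with all weights positive. The unfolding $z$ gives $\psi(a_1,b_1)>\psi(a_1,b_2)$. For small enough $\eta$, this point has $e^{-\mathcal L}>1/(1-\eta)$, which proves the first assertion.

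Over the chain grammar or Eq. 2, every binary rule is connected. All symbolic points then score zero on the positive example, whereas a point with positive weights does not, whatever the exponents. ∎

## E PROOF OF THEOREM 5.2

We use the PCP theorem (Arora et al. (1998)) with error reduction by expander walks (Ajtai et al. (1987)), in the following form. Fix any constant $C'$. Given $m=\nu^{O(1)}$ constraints on $\nu$ Boolean variables, each depending on $O(\log\nu)$ of them, it is NP-hard to distinguish two cases:

- some assignment satisfies all constraints;
- every assignment satisfies at most a fraction $\nu^{-C'}$ of them.

Take $C'=C+2$ and $N=2\nu$, and assume that $\nu$ is large. Identify assignments with words in $\{A,B\}^\nu$. For each constraint, build a layered graph whose source-to-sink paths spell exactly its satisfying assignments. A vertex needs to remember only its position and the relevant variables read so far, so the graph has polynomial size. Join these graphs in series, and take the two ends as the example.

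If $v$ satisfies all constraints, the rule $v^m$ holds. It has at most $\nu+2\log_2m\le N$ definitions, so $\psi$ is a nonzero polynomial.

In the second case, every chain rule that holds has at least $\nu^{C+2}$ distinct blocks of length $\nu$. A word with $p$ definitions has at most $p\nu$ distinct factors of length $\nu$, since each factor crosses the boundary between the two parts of some definition (Charikar et al. (2005)). Hence $p\ge\nu^{C+1}>N^C$. So $\psi$ vanishes on the cube and is the zero polynomial.

Deciding whether an arithmetic circuit computes a nonzero polynomial is in RP, with no restriction on its degree (Ibarra & Moran (1983)). Thus NP = RP. ∎

## F PROOF OF THEOREM 5.3

**Part 1.** Regard $\psi_u(\cdot;\beta)$ as a vector indexed by the tuples of the knowledge graphs. It has at most $M$ coordinates. In topological order, we write it as a nonnegative combination of the score vectors of at most $M$ rules.

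Substitute the combinations for earlier units into Eq. 3 and expand by multilinearity. This gives a nonnegative combination of polynomially many rules. Each is an atom, a previously retained rule, or one operation on retained rules. By Carathéodory's theorem for cones, at most $M$ of them suffice. They are found by repeatedly using a linear dependence to reduce one coefficient to zero while keeping the others nonnegative. Retaining them adds at most $M$ definitions.

At the output we obtain $\psi(\cdot;\alpha)\le\psi(\cdot;\beta)=\sum_ic_i\varphi_i$ with $c_i>0$. Unless the loss is $+\infty$, when there is nothing to prove,

$$e^{-\mathcal L(\boldsymbol w)}\le\frac{\sum_ic_i\,\mathbb E_+\varphi_i}{\sum_ic_i\,\mathbb E_-\varphi_i}\le\max_{i:\,\mathbb E_+\varphi_i>0}\frac{\mathbb E_+\varphi_i}{\mathbb E_-\varphi_i}.$$

**Part 2.** The entities form three copies $X^+,X^-,X^0$ of $\{1,\dots,k\}\times\mathbb Z_n$. A binary predicate $R$ links $(i,a)$ to $(i,a+1)$ within each copy.

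Two $k$-ary predicates $P_0,P_1$ hold only on tuples whose $i$-th entry has first coordinate $i$. Within one copy, we identify such tuples with $\mathbb Z_n^k$. Each tuple in $X^+$ satisfies exactly one of $P_0,P_1$, chosen independently and uniformly. Both predicates hold on all such tuples over $X^-\cup X^0$, except the tuple $\mathbf 0$ of $X^-$. There are no other facts. The positive example is $\mathbf 0$ in $X^+$, and the negative example is a uniform tuple $\mathbf p$ in $X^-$.

The network starts with a unit that weights $P_0$ and $P_1$ equally. It computes the powers $R^{2^j}$ by squaring. For each $i\le k$ and $0\le j<\log_2n$, it then replaces the current predicate $\psi$ by

$$\exists y:\ \psi(\mathbf x)\wedge R^{2^j}(x_i,y)\wedge\psi(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_k).$$

The output is the product of the first unit over all translates of $\mathbf x$. It is positive on the positive example and zero on every negative example.

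Now let $\varphi$ be a negation-free rule that holds on the positive example for some choice of $P_0,P_1$. Components without a terminal multiply all scores by the same factor, so we discard them. Call a variable *anchored* if it is joined to a terminal by $R$-atoms. Its image on the positive example is forced.

Let $T(\varphi)\subseteq\mathbb Z_n^k$ be the set of images of those $P_0$- and $P_1$-atoms whose variables are all anchored. This set does not depend on the random choices, and $\varphi$ holds with probability at most $2^{-|T(\varphi)|}$.

There are $2^{O(D\log D)}$ rules with at most $D$ definitions. For $D=c_2n^k/\log n$ with $c_2$ small, this is less than $2^{n^k/2}$. By a union bound, we can fix the predicates so that every such rule that holds on the positive example has $|T(\varphi)|\le n^k/2$.

Take a satisfying assignment of such a rule on the positive example, and any $\mathbf p$ with $-\mathbf p\notin T(\varphi)$. Move the anchored variables to $X^-$, translating cycle $i$ by $p_i$. Move the other variables to their copies in $X^0$. All atoms remain true, and this map on assignments is injective. So at least half of the negative examples score at least as much as the positive example, and the loss of $\varphi$ is at least $-\log2$. ∎
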